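\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\cH}}

\title{Ridgeless Kernel Regressions Solve Infinite-Horizon Models\\ of Economic Dynamics at Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that ridgeless kernel regression, run on a finite horizon with no terminal condition, converges to the infinite-horizon solution of a dynamic economic model. The consistency theorem of Ebrahimi Kahou, Perla, and Pleiss holds the horizon $T$ fixed and gives no rate. Its limit is a minimum-norm trajectory, which in general violates transversality. We bound the distance to the trajectory that satisfies it. For a saddle path, a Mat\'ern kernel of half-integer smoothness $\nu$, and any training set with largest gap $h$, the error on all of $[0,\infty)$ is $O(h^{\nu+3/2}+e^{-\gamma T})$. The horizon term is exponentially smaller still at early dates. No relation between $h$ and $T$ is needed, and the exponents cannot be improved. For strictly concave problems we also bound the error of every feasible path in terms of its norm. That bound applies to local minimizers and to economies that never approach a steady state.
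\end{abstract}

\section{Introduction}

This paper gives an infinite-horizon error analysis of the kernel method of \citet{EPP}, henceforth EPP. The method imposes the initial condition and the laws of motion at finitely many dates in $[0,T]$. It omits the transversality condition and returns the feasible path whose derivative has the smallest norm.

The main theorem of EPP (their Theorem~3) concerns the Mat\'ern-$1/2$ kernel and a fixed $T$. As the number of random training dates grows, the estimator solves the differential equations in the limit, and its norm tends to the smallest norm of an exact trajectory on $[0,T]$. The theorem does not say how far that trajectory is from the solution of the model. The two are usually different: in the linear asset pricing model, the minimum-norm trajectory contains a bubble (Proposition~\ref{prop:sharp}). In other models the difference need not even vanish as $T\to\infty$ (Proposition~\ref{prop:counter}).

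We give conditions under which it vanishes and determine the rate. Suppose the solution $z^*$ is a saddle path whose slowest stable and unstable rates are $\alpha$ and $\beta$. Under uniqueness or concavity, Theorem~\ref{thm:main} shows that the estimator $\hat z$ satisfies
\[
|\hat z(t)-z^*(t)|\le C\left(h^{\nu+3/2}e^{-\gamma t}+e^{-\gamma T}e^{-b(T-t)_+}\right)\qquad\text{for all }t\ge0 .
\]
Here $\gamma<\min(\alpha,\beta)$ and $b<\beta$ may be arbitrarily close to these limits, and $C$ does not depend on $T$ or on the training set.

\emph{Kernel Methods.} Two estimators are in use. The proof in EPP minimizes over the whole reproducing kernel Hilbert space (RKHS), while their algorithm minimizes over kernel expansions centered at the training dates. The constraints involve integrals of the unknown derivative, so the representer theorem does not make these problems equal. Our rates hold for both.

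\emph{Related Work.} Minimum-norm collocation for nonlinear equations was analyzed by \citet{Chen}. \citet{Batlle} obtain rates from a stability estimate for a well-posed equation, which is not available once transversality is dropped. For initial value problems on a fixed interval, \citet{Tronarp} obtain order $h^{\nu+1/2}$ in our notation. The closest result for underdetermined problems is that of \citet{Bacchetta}, who prove strong convergence to the set of minimum-norm solutions on a fixed compact domain, without a rate. Our Theorem~\ref{thm:consistency} adapts their weak compactness argument to a growing horizon. \citet{Nakano} studies kernel methods for finite-horizon Hamilton--Jacobi--Bellman equations on unbounded spatial domains.

In economics, \citet{Spooky} argue that the inductive bias of neural networks enforces long-run boundary conditions. \citet{Kritik} prove that bounded exact solutions of the first-order conditions of concave problems are optimal, and they study how Euler errors shift long-run levels.

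Several of our tools are classical. Exponential error bounds for truncated boundary value problems with imposed terminal conditions go back to \citet{deHoog} and \citet{Lentini}. Replacing a boundary condition by norm minimization is also the idea behind least squares shadowing \citep{Wang}. The monotonicity of concave Hamiltonian systems is due to \citet{Rockafellar} and \citet{CassShell}. The extra order of accuracy of spline interpolation in $L^1$ is known from \citet{Johnson}. We prove the weighted, horizon-uniform version that we need using weights in the manner of \citet{Agmon}.

\emph{Contributions.}
\begin{itemize}
\item \textbf{Sharp rates:} the bound above, for all half-integer Mat\'ern kernels and irregular training sets, with matching lower bounds for its exponents.
\item \textbf{Infinite-horizon consistency:} convergence to the true solution whenever its derivative is square integrable, without a saddle-point assumption.
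\item \textbf{Guarantees without a steady state:} for strictly concave problems, an error bound for every feasible path, whatever the long-run behavior of the bounded solution.
\item \textbf{Local regularity:} no global Lipschitz condition is used, so the results cover the neoclassical growth model with logarithmic utility and Cobb--Douglas production.
\end{itemize}

\emph{Structure.} Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:method} defines the estimators and states the theorems. Section~\ref{sec:results} applies them and shows that the rates are sharp, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Setup}\label{sec:setup}

\emph{Problem class.} As in EPP, the model has states $x\in\R^M$, co-states $\mu\in\R^M$, jump variables $y\in\R^P$, and a discount rate $r>0$:
\[
\dot x=F(x,\mu,y),\qquad \dot\mu=r\mu-\mu\odot G(x,\mu,y),\qquad 0=H(x,\mu,y),
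\]
where $\odot$ is the componentwise product. Write $z=(x,\mu)$. We take the system to have index one in the following sense. There are an open set $\Omega\subset\R^{2M}$ and a locally Lipschitz map $Y$ such that, on the domain of the primitives, $H(z,y)=0$ exactly when $z\in\Omega$ and $y=Y(z)$. Substituting for $y$ leaves
\begin{gather}
\dot z=\Phi(z),\qquad z(t)\in\Omega,\qquad x(0)=x_0,\label{eq:ode}\\
\lim_{t\to\infty}e^{-rt}x(t)\odot\mu(t)=0.\label{eq:tvc}
\end{gather}
Our arguments use only $\Phi$, and not the particular form of the co-state equation.

\emph{Example: Neoclassical Growth Model.} With capital $x$, consumption $y$, logarithmic utility, depreciation $\delta>0$, and production $f(x)=x^a$, $0<a<1$,
\begin{equation}\label{eq:ngm}
\Omega=(0,\infty)^2,\qquad Y(z)=1/\mu,\qquad \Phi(z)=\bigl(f(x)-\delta x-1/\mu,\ \mu(r+\delta-f'(x))\bigr).
\end{equation}

\subsection{Assumptions}

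Fix an integer $p\ge1$. The kernel will have smoothness $\nu=p-1/2$, so the theorem of EPP corresponds to $p=1$.

\begin{assumption}[Regularity and a Bounded Solution]\label{ass:reg}
$\Phi$ is $C^p$ on $\Omega$ with locally Lipschitz $p$-th derivatives. Equation \eqref{eq:ode} has a solution $z^*$ on $[0,\infty)$ that stays in a compact subset of $\Omega$.
\end{assumption}

Being bounded, $z^*$ satisfies \eqref{eq:tvc}. Put $y^*=Y(z^*)$ and $A(t)=\nabla\Phi(z^*(t))$. Fix a bound $K\in(|\mu^*(0)|,\infty]$ for the initial co-state, and let $S(x,\mu)=(\mu,x)$.

\begin{assumption}[Selection]\label{ass:sel}
At least one of the following holds.
\begin{itemize}
\item[\textup{(U)}] $z^*$ is the only solution of \eqref{eq:ode}--\eqref{eq:tvc}, $K<\infty$, and $\{z\in\Omega:|z|+|\Phi(z)|\le R\}$ is compact for every $R$.
\item[\textup{(C)}] $\Omega$ is convex, and $Se\cdot(\nabla\Phi(z)e-\frac r2e)>0$ for all $z\in\Omega$ and $e\ne0$.
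\end{itemize}
\end{assumption}

Uniqueness and a finite $K$ also appear in EPP. The compactness in (U) is an Inada-type condition, and it is automatic if $\Omega=\R^{2M}$. Condition (U) allows other steady states to exist.

Condition (C) expresses strict concavity and allows $K=\infty$. If $\Phi=(\mathcal M_\mu,\,r\mu-\mathcal M_x)$ for a maximized Hamiltonian $\mathcal M$, then
\begin{equation}\label{eq:ham}
Se\cdot\bigl(\nabla\Phi\,e-\tfrac r2e\bigr)=e_\mu\cdot\mathcal M_{\mu\mu}e_\mu-e_x\cdot\mathcal M_{xx}e_x .
\end{equation}
So (C) holds on a convex domain when $\mathcal M_{xx}$ is negative definite and $\mathcal M_{\mu\mu}$ is positive definite.

For sharp rates we add the usual root-counting and rank conditions \citep[cf.][]{BK}.

\begin{assumption}[Saddle Path]\label{ass:saddle}
$z^*(t)\to\bar z$, and $\nabla\Phi(\bar z)$ has $M$ eigenvalues with negative real part and $M$ with positive real part. The equation $\dot e=A(t)e$ has no nonzero bounded solution on $[0,\infty)$ with $e_x(0)=0$.
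\end{assumption}

Let $-\alpha$ be the largest of the negative real parts and $\beta$ the smallest of the positive ones. Under (C) the last condition is automatic. Indeed, for such a solution $e^{-rt}e_x\cdot e_\mu$ would start at zero, increase strictly, and tend to zero.

\subsection{Explosive Non-Solutions}

It is tempting to infer consistency from the fact that every trajectory other than $z^*$ explodes. The inference fails, because the explosion need not be uniform across trajectories. Below, $\cW^{p,2}$ denotes the Sobolev space of functions with $p$ square-integrable derivatives.

\begin{proposition}[Explosion Does Not Imply Selection]\label{prop:counter}
For $T\ge1$, measure $\dot z$ in a norm equivalent to that of $\cW^{p,2}(0,T)$, uniformly in $T$. There is a smooth $\Phi$ on $\R^6$ satisfying Assumption~\ref{ass:reg} and \textup{(U)} with the following properties. Every solution of \eqref{eq:ode} other than $z^*$ grows like $e^{2rt}$. Yet for some $T_n\to\infty$, every minimum-norm solution of \eqref{eq:ode} on $[0,T_n]$ subject to $|\mu(0)|\le K$ has $|\mu(0)-\mu^*(0)|>1/2$.
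\end{proposition}

\begin{proof}
Let $\mathbf 1=(1,1,1)$, $x_0=(3,2,3)$, $K=4$, and
\[
V(z)=\bigl(2-x_2,\ x_1-2,\ 2r(2-x_3),\ 2r(\mu-\mathbf 1)\bigr).
\]
The flow of $V$ conserves $q(z)=(x_3-2)(\mu-\mathbf 1)$, which equals $\mu(0)-\mathbf 1$ on trajectories from $x_0$. Let $z_n$ be the point reached at time $n$ from $\mu(0)=\mathbf 1+(1+1/n,0,0)$. Then $|z_n|\to\infty$. Choose closed balls $U_n$ about $z_n$, of radius at most one, whose images $q(U_n)$ are pairwise disjoint and avoid $\{|q|\le1/2\}$. Choose smooth $0\le\chi_n\le1$, supported in $U_n$ and equal to one near $z_n$. For $\epsilon_n\in(0,1)$, set
\[
s=1-\textstyle\sum_n(1-\epsilon_n)\chi_n,\qquad \Phi=sV .
\]
Trajectories of $\Phi$ are time changes of those of $V$. Each meets at most one $U_n$ and then leaves it for good. Hence $\mu\equiv\mathbf 1$ gives a bounded solution and all the others grow like $e^{2rt}$. Every component of $x$ is at least one, so (U) holds.

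If $|\mu(0)-\mathbf 1|\le1/2$, then $(x_1,x_2)$ rotates at unit speed, and the squared norm on $[0,T]$ is at least $cT$. The trajectory through $z_n$ reaches that point at a time $T_n$ with $\int_0^{T_n}s\,dt=n$, and $T_n\to\infty$ as $\epsilon_n\to0$. Up to that time $|z^{(j)}|\le C_ns$ for $1\le j\le p+1$, with $C_n$ independent of $\epsilon_n$, because $d/dt=sV\cdot\nabla$. Its norm on $[0,T_n]$ is therefore bounded independently of $\epsilon_n$. Take $\epsilon_n$ so small that $T_n\ge n$ and $cT_n$ exceeds the square of this bound.
\end{proof}

\subsection{Key Insight}

In this example the true solution keeps cycling, so its own norm grows with $T$. Suppose instead that $\dot z^*$ is square integrable. Then minimum-norm paths have norms bounded independently of $T$, and any limit of them obeys
\begin{equation}\label{eq:sqrt}
|z(t)|\le|z(0)|+\sqrt t\,\|\dot z\|_{L^2(0,\infty)} .
\end{equation}
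Growth this slow implies transversality, and uniqueness identifies the limit.

The rate comes from a similar comparison. An explosive component of size $\xi$ at date $T$ adds about $\xi^2$ to the squared norm. Its interaction with the decaying function $\dot z^*$ can remove only about $e^{-\gamma T}|\xi|$. A minimizer therefore has $|\xi|\lesssim e^{-\gamma T}$, and this component decays exponentially backward from $T$.

\section{Method}\label{sec:method}

We first define the estimators. Theorem~\ref{thm:concave} then shows that, in concave problems, a moderate norm can take the place of transversality. Theorem~\ref{thm:consistency} gives consistency, and Theorem~\ref{thm:main} gives the sharp rates.

\subsection{Kernel Method}

Let $k$ be the Mat\'ern kernel with Fourier transform $(\lambda^2+\omega^2)^{-p}$, where $\lambda>0$ is an inverse lengthscale. Let $\cH=\cH_T$ be its RKHS on $[0,T]$ and $\cH_\infty$ its RKHS on $[0,\infty)$. For vector-valued functions we sum the squared norms of the components.

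Let $T\ge1$ and let $\cD=\{t_1,\dots,t_N\}\subset[0,T]$ be the training set. Its \emph{largest gap} $h$ is the greatest length of a component of $[0,T]\setminus\cD$. Let $\cV$ be the space of expansions $\sum_ja_jk(\cdot,t_j)$ with $a_j\in\R^{2M}$.

\emph{Ridgeless Kernel Regression.} The feasible paths form the sets
\begin{align*}
\bA&=\{z:\ \dot z\in\cH,\ x(0)=x_0,\ |\mu(0)|\le K,\ z(t_i)\in\Omega\text{ and }\dot z(t_i)=\Phi(z(t_i))\text{ for all }i\},\\
\bA_k&=\{z\in\bA:\ \dot z\in\cV\}.
\end{align*}
The two estimators solve
\begin{equation}\label{eq:est}
\min_{z\in\bA}\|\dot z\|_\cH\qquad\text{and}\qquad\min_{z\in\bA_k}\|\dot z\|_\cH .
\end{equation}
As in the algorithm of EPP, only states and co-states are penalized. We recover the jump variables as $\hat y=Y(\hat z)$ instead of giving them a separate expansion.

\emph{Function Norms.} Put $L=(d/dt+\lambda)^p$. We continue each $f\in\cH$ past $T$ by solving $Lf=0$ with $f,\dots,f^{(p-1)}$ continuous at $T$. This continuation preserves the norm, and for $f\in\cV$ it is the kernel expansion itself (Appendix~\ref{app:norms}). Integrating $\dot z$ defines every feasible path on $[0,\infty)$.

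Throughout, $c$ and $C$ denote positive constants. They may depend on the model, $x_0$, $K$, the kernel, and the chosen exponents. They never depend on $T$, on $\cD$, or on the feasible path considered. We fix $\eta>0$ such that the closed $2\eta$-neighborhood of the closure of the orbit of $z^*$ lies in $\Omega$.

\subsection{Transversality}

The first result needs neither a steady state nor a minimizer.

\begin{restatable}[Bounding the Error with Norms]{theorem}{thmconcave}\label{thm:concave}
Let Assumption~\ref{ass:reg} and \textup{(C)} hold. There are $c,c',C>0$ with the following properties.
\begin{itemize}
\item[\textup{(a)}] If $z\in\bA$, $B=\max(1,\|\dot z\|_\cH)$, and $hB^2\le c$, then for $0\le t\le T$,
\[
\min\{|z(t)-z^*(t)|,\eta\}\le Ce^{rt/2}\Bigl((hB)^p+B\sqrt T\,e^{-rT/2}\Bigr).
\]
\item[\textup{(b)}] If $h^p\sqrt T\,e^{rT/2}\le c'$, then both infima in \eqref{eq:est} are at most $C\sqrt T$. In either problem, every feasible path whose norm is within one of the infimum satisfies, for $0\le t\le T$,
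\[
\min\{|z(t)-z^*(t)|,\eta\}\le CT^pe^{-r(T-t)/2}.
\]
\end{itemize}
\end{restatable}
\begin{proof}
See Appendix~\ref{app:concave}.
\end{proof}

The problems \eqref{eq:est} are not convex, but part (a) applies to any feasible point that an optimizer returns. The theorem also allows persistent cycles, which can be optimal in concave models \citep{BN}. With $N$ equally spaced dates and the largest $T$ allowed in (b), the error on any fixed interval is $O(N^{-p})$ up to a power of $\log N$.

\subsection{Consistency}

The next result is the infinite-horizon counterpart of the theorem of EPP.

\begin{restatable}[Consistency]{theorem}{thmconsistency}\label{thm:consistency}
Let Assumptions~\ref{ass:reg} and~\ref{ass:sel} hold, and let $\dot z^*\in L^2(0,\infty)$. Then $\dot z^*\in\cH_\infty$. Suppose that $T_n\to\infty$, $h_n\to0$, and the corresponding paths $z_n\in\bA$ satisfy $\limsup_n\|\dot z_n\|_{\cH}\le\|\dot z^*\|_{\cH_\infty}$. Then $z_n\to z^*$ uniformly on bounded intervals, and $\|\dot z_n-\dot z^*\|_{\cH_\infty}\to0$.
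\end{restatable}
\begin{proof}
See Appendix~\ref{app:consistency}.
\end{proof}

Since $z^*$ is feasible, the norm condition holds for minimizers over $\bA$ and for paths within $o(1)$ of the infimum. By Proposition~\ref{prop:counter}, (U) without square integrability does not ensure that the minimum norm selects $z^*$. We now state the main result.

\begin{restatable}[Sharp Rates]{theorem}{thmmain}\label{thm:main}
Let Assumptions~\ref{ass:reg}--\ref{ass:saddle} hold. Fix $0<\gamma<\min(\alpha,\beta)$ and $\gamma\le b<\beta$. There are $h_0,T_0,C>0$ such that, whenever $h\le h_0$ and $T\ge T_0$, both problems in \eqref{eq:est} have minimizers. Every minimizer $\hat z$ of either problem satisfies, for all $t\ge0$,
\[
|\hat z(t)-z^*(t)|+|\hat y(t)-y^*(t)|\le C\Bigl(h^{p+1}e^{-\gamma t}+e^{-\gamma T}e^{-b(T-t)_+}\Bigr).
\]
Moreover, $\|\dot{\hat z}-\dot z^*\|_{\cH_\infty}\le C(h^{1/2}+e^{-\gamma T})$.
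\end{restatable}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In particular, $\hat z$ is bounded and satisfies \eqref{eq:tvc}. Letting $t\to\infty$ gives $|\hat z(\infty)-\bar z|\le Ce^{-\gamma T}$. The estimator thus finds the steady state with exponential accuracy even when the spacing of the grid is held fixed.

\begin{corollary}[Rates in the Sample Size]
In Theorem~\ref{thm:main}, take $T=\frac{p+1}{\gamma}\log N$. For equally spaced dates, the uniform error on $[0,\infty)$ is $O((\log N/N)^{p+1})$. For i.i.d.\ uniform dates it is almost surely $O((\log^2N/N)^{p+1})$.
\end{corollary}
\begin{proof}
In the first case $h=T/(N-1)$. In the second, a union bound over the $N+1$ gaps gives $\Pr(h>3T\log N/N)\le(N+1)N^{-3}$. Apply the Borel--Cantelli lemma.
\end{proof}

\section{Results}\label{sec:results}

We apply the theorems to the two baseline models of EPP. The second model also provides the lower bounds.

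\subsection{Neoclassical Growth Model}

For every $x_0>0$, the optimal path of \eqref{eq:ngm} converges to the interior steady state, where $f'(\bar x)=r+\delta$ \citep[Ch.~8]{Acemoglu}. So Assumption~\ref{ass:reg} holds for every $p$. The maximized Hamiltonian is $\mathcal M=-\log\mu-1+\mu(f(x)-\delta x)$. It has $\mathcal M_{xx}=\mu f''<0$ and $\mathcal M_{\mu\mu}=\mu^{-2}>0$, which gives (C) by \eqref{eq:ham}. The matrix $\nabla\Phi(\bar z)$ has trace $r$ and determinant $\bar yf''(\bar x)<0$. Hence Assumption~\ref{ass:saddle} holds, with
\[
\alpha(\alpha+r)=-\bar yf''(\bar x),\qquad\beta=\alpha+r .
\]

\emph{Results.} All three theorems apply from any initial capital stock, with $K=\infty$. The only inequality constraints are positivity at the training dates. At the calibration $a=1/3$, $\delta=0.1$, $r=0.11$ of EPP, we get $\alpha\approx0.223$ and $\beta\approx0.333$. With the Mat\'ern-$1/2$ kernel, the error is $O(h^2+e^{-0.55T})$ on any fixed interval and $O(h^2+e^{-0.22T})$ on $[0,\infty)$.

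\subsection{Linear Asset Pricing}

\emph{Model.} Dividends $x$ and the price $\mu$ follow
\[
\dot x=-\alpha(x-\bar x),\qquad\dot\mu=r\mu-x,\qquad\alpha,\bar x>0,\qquad\Delta:=x_0-\bar x\ne0,
\]
on $\Omega=\R^2$, with $K<\infty$. The fundamental solution is
\[
x^*(t)=\bar x+\Delta e^{-\alpha t},\qquad\mu^*(t)=\frac{\bar x}r+\frac{\Delta e^{-\alpha t}}{r+\alpha}.
\]
Every other solution of \eqref{eq:ode} adds a bubble $\zeta e^{rt}$ to the price. So Assumption~\ref{ass:reg}, (U), and Assumption~\ref{ass:saddle} hold, with $\beta=r$.

\begin{restatable}[Sharpness]{proposition}{propsharp}\label{prop:sharp}
In the asset pricing model, fix $p$, $\lambda$, and $r$. The following hold for both estimators and every sufficiently large $T$.
\begin{itemize}
\item[\textup{(a)}] For all $\alpha$ outside a finite set, $\hat\mu\to\mu^*+\zeta_Te^{rt}$ uniformly on $[0,T]$ as $h\to0$, where
\[
c\,e^{-(r+\min(\alpha,r))T}\le|\zeta_T|\le Ce^{-(r+\min(\alpha,r))T}.
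\]
\item[\textup{(b)}] There are training sets with largest gap $h\to0$ for which
\[
\hat x(1)-x^*(1)=\frac{\Delta\alpha(\lambda+\alpha)^pe^{-\alpha}}{(p+1)!}\,h^{p+1}+o(h^{p+1}).
\]
\end{itemize}
\end{restatable}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

So the power $p+1$ in Theorem~\ref{thm:main} is optimal. The limiting horizon exponents, $\min(\alpha,\beta)$ at date $T$ and $\min(\alpha,\beta)+\beta$ at fixed dates, are optimal too.

\subsection{Future Directions}

Our proofs use the local form of the half-integer Mat\'ern norm and do not cover other kernels. They also need smooth primitives, which excludes the kinked production function in EPP's example with two steady states. Finally, without concavity the rates concern global minimizers. It would be useful to know when local methods find them.

\section{Conclusion}\label{sec:conclusion}

On a saddle path, minimizing a Mat\'ern norm can replace the transversality condition at a cost that is exponentially small in the horizon. The discretization error has order $h^{\nu+3/2}$ and does not accumulate as the horizon grows. In strictly concave problems, the norm of any feasible path bounds its error, even when there is no steady state to aim for.

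\appendix

\section{Sobolev Spaces and the Mat\'ern RKHS}\label{app:norms}

Write $\|f\|_m$ for the norm of $\cW^{m,2}(0,T)$, and set
\[
\|f\|_{m,\theta}=\|e^{\theta t}f\|_m,\qquad[f]_\theta=\sup_{J}\int_Je^{\theta t}|f|\,dt\le\|f\|_{0,\theta},
\]
where $J$ ranges over subintervals of $[0,T]$ of length at most one. The exponent $\theta$ always lies in a fixed bounded set, and $h$ is small. The norm $\|f\|_{m,\theta}$ is equivalent to $\sum_{j\le m}\|e^{\theta t}f^{(j)}\|_0$. By Sobolev's inequality on unit intervals, it controls $\sup e^{\theta t}|f^{(j)}|$ for $j<m$.

\begin{lemma}\label{lem:norm}
There is a nonnegative symmetric bilinear form $\langle f,g\rangle_-$ in the derivatives of order less than $p$ at $t=0$ such that, for all $1\le T\le\infty$,
\begin{equation}\label{eq:local}
\ip fg=\langle f,g\rangle_-+\int_0^TLf\cdot Lg\,dt .
\end{equation}
Moreover, $c\|f\|_p\le\|f\|_\cH\le C\|f\|_p$.
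\end{lemma}
\begin{proof}
By Plancherel's theorem, the squared RKHS norm on $\R$ is $\int_\R|Lf|^2$, and it is equivalent to the squared $\cW^{p,2}(\R)$ norm. The norm on an interval is the least norm of an extension to $\R$ \citep{Aronszajn}. The left and right extensions can be chosen separately, each matching $f,\dots,f^{(p-1)}$ at its endpoint. On the right, the solution of $Lf=0$ decays exponentially and costs nothing. On the left, the least cost is a quadratic form in the matched values. This proves \eqref{eq:local} and the upper bound. The lower bound follows by restricting the optimal extension.
\end{proof}

Thus continuation by $Lf=0$ preserves the norm. The function $k(t,t_j)$ equals $e^{-\lambda|t-t_j|}$ times a polynomial of degree $p-1$ in $|t-t_j|$. It is therefore annihilated by $L$ for $t>t_j$ and by $(\lambda-d/dt)^p$ for $t<t_j$.

Let $I$ be the orthogonal projection of $\cH$ onto $\cV$. By the reproducing property, $\cV^\perp$ is the space $\cZ$ of functions in $\cH$ that vanish on $\cD$. So $If$ interpolates $f$.

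\begin{lemma}\label{lem:rolle}
Let $J\subset[0,T]$ be an interval of length between $(p+1)h$ and $2(p+1)h$. If $w\in\cW^{p,2}(J)$ vanishes on $\cD\cap J$, then for $m<p$,
\[
\|w^{(m)}\|_{L^2(J)}+h^{1/2}\|w^{(m)}\|_{L^\infty(J)}\le Ch^{p-m}\|w^{(p)}\|_{L^2(J)} .
\]
Consequently, $\|w\|_{m,\theta}\le Ch^{p-m}\|w\|_{p,\theta}$ for $w\in\cZ$ and $m\le p$.
\end{lemma}
\begin{proof}
The interval contains at least $p$ training dates. By Rolle's theorem, each component of $w^{(m)}$, $m<p$, has a zero in $J$. Integrating from these zeros gives the first claim. For the second, apply it to $e^{\theta t}w$ and sum over a partition of $[0,T]$.
\end{proof}

\begin{lemma}\label{lem:weights}
For $f,g\in\cH$ and $u\in\cZ$, the following hold.
\begin{itemize}
\item[\textup{(i)}] $|\ip fg|\le C\|f\|_{p,\theta}\|g\|_{p,-\theta}$ and $\ip u{e^{2\theta t}u}\ge c\|u\|_{p,\theta}^2$.
\item[\textup{(ii)}] $\|(1-I)f\|_{m,\theta}\le Ch^{p-m}\|f\|_{p,\theta}$ for $m\le p$. In particular, $\|If\|_{p,\theta}\le C\|f\|_{p,\theta}$.
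\item[\textup{(iii)}] If $f\in\cW^{p+1,2}$, then $[(1-I)f]_\theta\le Ch^{p+1}\|f\|_{p+1,\theta}$ and $\|(1-I)f\|_p\le Ch^{1/2}\|f\|_{p+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
The first inequality in (i) follows from \eqref{eq:local}.

Let $0<\epsilon\le1$, and let $1/\omega$ be a positive linear combination of exponentials $e^{at}$ with $|a|\le\epsilon/h$. Then $|(\omega^{\pm1})^{(j)}|\le C(\epsilon/h)^j\omega^{\pm1}$ for $j\le p$. For $w\in\cZ$, put $d_m^\pm=\omega^{\mp1}(\omega^{\pm1}w)^{(m)}-w^{(m)}$. The Leibniz rule and Lemma~\ref{lem:rolle} give
\begin{equation}\label{eq:comm}
\|d_m^\pm\|_0\le C\epsilon h^{p-m}\|w\|_p\quad(m\le p),\qquad\sup|d_m^\pm|\le C\epsilon h^{p-m-1/2}\|w\|_p\quad(m<p).
\end{equation}
Insert $\omega^{-1}w$ and $\omega w$ in \eqref{eq:local}. The factors $\omega^{-1}$ and $\omega$ cancel in both terms, so
\[
\bigl|\ip{\omega^{-1}w}{\omega w}-\|w\|_\cH^2\bigr|\le C\epsilon\|w\|_p^2 .
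\]
Fix $\epsilon$ small. Since $\omega u\in\cZ$ whenever $u\in\cZ$, we obtain
\begin{equation}\label{eq:coercive}
\ip u{\omega^2u}\ge c\|\omega u\|_p^2 .
\end{equation}
The choice $\omega=e^{\theta t}$ completes (i).

Now let $u=(1-I)f$. By orthogonality, $\ip u{\omega^2u}=\ip f{\omega^2u}$. With $\omega=e^{\theta t}$, part (i) gives $\|u\|_{p,\theta}\le C\|f\|_{p,\theta}$. Lemma~\ref{lem:rolle} then gives (ii).

For (iii), choose
\[
\varphi(t)=h^{1/2}+e^{-\epsilon t/(2h)}+e^{-\epsilon(T-t)/(2h)},\qquad\omega=e^{\theta t}/\varphi,\qquad w=\omega u .
\]
This weight is allowed for small $h$. With $v=(d/dt+\lambda)^{p-1}(\omega w)$, one integration by parts gives
\[
\ip f{\omega w}=\langle f,\omega w\rangle_-+\bigl[Lf\cdot v\bigr]_0^T+\int_0^T(\lambda-d/dt)Lf\cdot v\,dt .
\]
For $m<p$, Lemma~\ref{lem:rolle} and \eqref{eq:comm} bound $\omega^{-1}(\omega w)^{(m)}$ by $Ch\|w\|_p$ in $L^2$ and by $Ch^{1/2}\|w\|_p$ in $L^\infty$. Also, $\omega\le h^{-1/2}e^{\theta t}$ everywhere, and $\omega\le e^{\theta t}$ at both endpoints. Each of the three terms is therefore at most $Ch^{1/2}\|f\|_{p+1,\theta}\|w\|_p$. By \eqref{eq:coercive} and Lemma~\ref{lem:rolle},
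\[
\|w\|_p\le Ch^{1/2}\|f\|_{p+1,\theta},\qquad\|w\|_0\le Ch^{p+1/2}\|f\|_{p+1,\theta}.
\]
We have $e^{\theta t}u=\varphi w$, and $\|\varphi\|_{L^2(J)}\le Ch^{1/2}$ when $|J|\le1$. The Cauchy--Schwarz inequality gives the first bound in (iii). The same integration by parts with $\omega=1$ gives the second.
\end{proof}

We also need bounds on the nonlinearity. Define
\begin{equation}\label{eq:g}
Q(e)=\Phi(z^*+e)-\Phi(z^*)-Ae,\qquad g(e)=Q(e)-(1-I)\Phi(z^*+e).
\end{equation}
For $z=z^*+e$, the equation $\dot z=I\Phi(z)+u$ is then equivalent to $\dot e-Ae=g(e)+u$.

\begin{lemma}\label{lem:nonlinear}
The derivatives of $A$ up to order $p$ are bounded. For all sufficiently small $\rho$ and all $\|e_1\|_p,\|e_2\|_p\le\rho$,
\begin{align*}
\|\Phi(z^*+e_1)-\Phi(z^*+e_2)\|_{p,\theta}&\le C\|e_1-e_2\|_{p,\theta},\\
\|Q(e_1)-Q(e_2)\|_{m,\theta}&\le C\rho\|e_1-e_2\|_{m,\theta}\qquad(m<p),\\
\|g(e_1)-g(e_2)\|_{p-1,\theta}&\le C(\rho+h)\|e_1-e_2\|_{p,\theta},
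\end{align*}
with $C$ independent of $\rho$.
\end{lemma}
\begin{proof}
For $m<p$, the $m$-th time derivative of $\nabla\Phi(z(t))$ is a locally Lipschitz function of $(z,\dots,z^{(m)})$. The derivatives of $z^*$ up to order $p+1$ are bounded by \eqref{eq:ode}. This proves the claim about $A$.

Write $\Phi(z^*+e_1)-\Phi(z^*+e_2)=\tilde A(e_1-e_2)$, where $\tilde A=\int_0^1\nabla\Phi(z^*+se_1+(1-s)e_2)\,ds$. Since $|e_i^{(m)}|\le C\rho$ for $m<p$, the same observation gives
\[
|(\tilde A-A)^{(m)}|\le C\rho\quad(m<p),\qquad|\tilde A^{(p)}|\le C\bigl(1+|e_1^{(p)}|+|e_2^{(p)}|\bigr).
\]
The Leibniz rule proves the first two estimates. For the terms containing $|e_i^{(p)}|\,|e_1-e_2|$, use $\sup e^{\theta t}|e_1-e_2|\le C\|e_1-e_2\|_{p,\theta}$. The third estimate follows from the first two and Lemma~\ref{lem:weights}(ii).
\end{proof}

We record two consequences. Since $\ddot z^*=A\dot z^*$,
\begin{equation}\label{eq:derivs}
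|z^{*(j)}|\le C|\dot z^*|\quad\text{a.e.},\qquad1\le j\le p+2 .
\end{equation}
If $\dot e-Ae=f$, then repeated differentiation gives
\begin{equation}\label{eq:bootstrap}
\|e\|_{m+1,\theta}\le C(\|e\|_{0,\theta}+\|f\|_{m,\theta}),\qquad m\le p .
\end{equation}
From now on, $\rho$ is small enough that $\|e\|_p\le\rho$ implies $\sup|e|\le\eta$ and $|\mu^*(0)+e_\mu(0)|\le K$.

\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

\thmconcave*

By compactness, the form in (C) is at least $\kappa|e|^2$ within distance $\eta$ of the orbit of $z^*$, for some $\kappa>0$. Put $\psi(e)=|e|\min(|e|,\eta)$. Integrate (C) along the segment from $z^*(t)$ to a point $z^*(t)+e\in\Omega$, and keep only the part within distance $\eta$ of $z^*(t)$. This gives
\begin{equation}\label{eq:monotone}
Se\cdot\bigl(\Phi(z^*+e)-\Phi(z^*)-\tfrac r2e\bigr)\ge\kappa\psi(e).
\end{equation}
A feasible path may leave $\Omega$ between training dates. The next lemma therefore uses its residual only where the path is close to $z^*$.

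\begin{lemma}\label{lem:energy}
In the setting of part \textup{(a)}, with $c$ small, let $e=z-z^*$ and $E=\{t\le T:|e(t)|\le\eta\}$. Let $R=\dot z-\Phi(z)$ wherever $|e|\le2\eta$. Then $\|R\|_{L^2(E)}\le C(hB)^p$, and
\begin{equation}\label{eq:energy}
\int_0^Te^{-rt}\psi(e)\,dt\le C\Bigl(e^{-rT}|e_x(T)|\,|e_\mu(T)|+\|R\|^2_{L^2(E)}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
We have $\sup|z^{(j)}|\le CB$ for $1\le j\le p$. We also have $|\dot e(t)-\dot e(s)|\le CB|t-s|^{1/2}$ for $|t-s|\le1$.

Partition $[0,T]$ into intervals as in Lemma~\ref{lem:rolle}. On an interval that meets $E$, we have $|e|\le\eta+CBh\le2\eta$. There $R$ vanishes at the training dates, and the chain rule gives $|R^{(p)}|\le CB^{p-1}\sum_{j=1}^{p+1}|z^{(j)}|$. Summing the bounds of Lemma~\ref{lem:rolle} proves the first claim.

Next, define
\[
q=Se\cdot(\dot e-\tfrac r2e),\qquad\text{so that}\qquad\tfrac d{dt}\bigl(e^{-rt}e_x\cdot e_\mu\bigr)=e^{-rt}q .
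\]
On $E$, inequality \eqref{eq:monotone} gives $q\ge\kappa|e|^2-|e||R|\ge\frac\kappa2\psi(e)-|R|^2/(2\kappa)$.

For $t\notin E$, let $s$ be a nearest training date. Then $|e(t)-e(s)|\le CBh\le\eta/2$, so $\psi(e(s))\ge\psi(e(t))/4$. The equation holds at $s$, so $q(s)\ge\kappa\psi(e(s))$ by \eqref{eq:monotone}. Also, for small $c$,
\[
|q(t)-q(s)|\le C\bigl(Bh^{1/2}|e(t)|+B^2h\bigr)\le\tfrac\kappa8\eta|e(t)|=\tfrac\kappa8\psi(e(t)).
\]
Hence $q\ge\frac\kappa8\psi(e)$ off $E$. Integrate $e^{-rt}q$ and use $e_x(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
(a) Since $z^*$ is bounded, the Cauchy--Schwarz inequality gives $|e(t)-e(0)|\le\Lambda:=CB\sqrt T$, where we take $\Lambda\ge\eta$. In particular, $|e_x(T)|\le\Lambda$. We may assume that $\Lambda e^{-rT/2}$ is less than any prescribed constant, because otherwise the claim holds after enlarging $C$.

Suppose that $m=|e(0)|>2\Lambda$. Then $\eta<m/2\le|e|\le2m$ on $[0,T]$, and $E$ is empty. So \eqref{eq:energy} gives $m\le Ce^{-rT}\Lambda m$, a contradiction. Therefore $\sup|e|\le3\Lambda$, and Lemma~\ref{lem:energy} yields
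\begin{equation}\label{eq:integrated}
\int_0^Te^{-rt}\psi(e)\,dt+\|R\|_{L^2(E)}^2\le C\bigl(B^2Te^{-rT}+(hB)^{2p}\bigr).
\end{equation}
Let $W=e^{-rt}\min(|e|,\eta)^2$. Since $|\dot e|\le C|e|+|R|$ on $E$,
\[
W+|\dot W|\le C\bigl(e^{-rt}\psi(e)+\mathbf 1_E|R|^2\bigr)\quad\text{a.e.}
\]
As $T\ge1$, we have $\sup W\le\int_0^T(W+|\dot W|)\,dt$. Now \eqref{eq:integrated} proves (a).

(b) Consider $\dot e-Ae=f$ with $e_x(0)=0$ and $e_\mu(T)=0$. Integrating the derivative of $e^{-rt}e_x\cdot e_\mu$ gives
\[
\kappa\|e\|_{0,-r/2}\le\|f\|_{0,-r/2}.
\]
So the homogeneous problem has only the zero solution. As there are $2M$ boundary conditions, each $f\in L^2$ has a unique solution $e=\Gamma f$. We seek a fixed point of $\Gamma\circ g$ in the closed convex set
\[
\mathcal K=\bigl\{e:\ \|e\|_p\le\rho,\ \|e\|_{0,-r/2}\le C_1h^p\sqrt T\bigr\}.
\]
For $e\in\mathcal K$ we have $\|\Phi(z^*+e)\|_p\le C\sqrt T$. Lemmas~\ref{lem:weights} and~\ref{lem:nonlinear} give
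\[
\|g(e)\|_{0,-r/2}\le C(\rho C_1+1)h^p\sqrt T,\qquad\|g(e)\|_{p-1}\le C(\rho^2+h\sqrt T).
\]
For small $\rho$ and large $C_1$, the function $\Gamma g(e)$ thus meets the second constraint of $\mathcal K$. It follows that $\|\Gamma g(e)\|_0\le C_1c'$. By \eqref{eq:bootstrap},
\[
\|\Gamma g(e)\|_p\le C(C_1c'+\rho^2+h\sqrt T).
\]
The hypothesis implies $hT\le C(c')^{1/p}$. So the right side is at most $\rho$ if we choose first $\rho$ and then $c'$ small.

The map $\Gamma\circ g:\mathcal K\to\mathcal K$ is continuous. Its image is bounded in $\cW^{p+1,2}$ by \eqref{eq:bootstrap}, and hence relatively compact in $\cW^{p,2}$. Schauder's theorem provides a fixed point $e$. The path $z=z^*+e$ satisfies $\dot z=I\Phi(z)$. Hence $z\in\bA_k\subset\bA$ and $\|\dot z\|_\cH\le C\sqrt T$.

Finally, a path within one of either infimum has $B\le C\sqrt T$. For small $c'$, part (a) applies to it and gives the stated bound.
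\end{proof}

\section{Proof of Theorem~\ref{thm:consistency}}\label{app:consistency}

\thmconsistency*

\begin{proof}
By \eqref{eq:derivs}, $\dot z^*\in\cH_\infty$. The continued functions $\dot z_n$ are bounded in $\cH_\infty$. Any subsequence has a further subsequence along which they converge weakly to some $v\in\cH_\infty$. By compact embedding, the convergence is also locally uniform.

Under (C), Theorem~\ref{thm:concave}(a) shows that $z_n\to z^*$ locally uniformly. So $v=\dot z^*$.

Under (U), we may assume that $z_n(0)$ converges. Then $z_n\to z$ locally uniformly, with $\dot z=v$. Given $t$, choose training dates $s_n\to t$. Then
\[
z_n(s_n)\to z(t),\qquad\Phi(z_n(s_n))=\dot z_n(s_n)\to v(t).
\]
The compactness in (U) gives $z(t)\in\Omega$, and so $v(t)=\Phi(z(t))$. Thus $z$ solves \eqref{eq:ode}. By \eqref{eq:sqrt} it also satisfies \eqref{eq:tvc}, so $z=z^*$.

In both cases the limit does not depend on the subsequence. So the whole sequence $z_n$ converges locally uniformly to $z^*$, and $\dot z_n$ converges weakly to $\dot z^*$. The assumed bound on the norms makes the convergence in $\cH_\infty$ strong.
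\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\thmmain*

We first solve the linearized equation and parametrize the feasible paths near $z^*$. We then show that every minimizer is among these paths, and use minimality to bound its parameters.

Let $X(t,s)$ be the transition matrix of $\dot e=Ae$. Fix $\alpha'\in(\gamma,\alpha)$ and $\beta'\in(b,\beta)$. We use the roughness theorem for exponential dichotomies in the following form \citep[Lectures~2 and~4, applied to $A-\frac{\beta-\alpha}2$]{Coppel}. Since $A(t)\to\nabla\Phi(\bar z)$, there are complementary projections $\Pi_-(t)$ and $\Pi_+(t)$ of rank $M$, invariant under $X$, with
\begin{equation}\label{eq:dich}
\begin{aligned}
|X(t,s)\Pi_-(s)|&\le Ce^{-\alpha'(t-s)}&&(t\ge s\ge0),\\
|X(t,s)\Pi_+(s)|&\le Ce^{-\beta'(s-t)}&&(s\ge t\ge0).
\end{aligned}
\end{equation}
The range of $\Pi_-(0)$ consists of the initial values of the bounded solutions, and any complement may be taken as its kernel. By Assumption~\ref{ass:saddle}, we may take that kernel to be $\{e:e_x=0\}$.

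The function $\dot z^*$ is a bounded solution, so $|\dot z^*(t)|\le Ce^{-\alpha't}$. With \eqref{eq:derivs}, this gives
\begin{equation}\label{eq:decay}
\|\dot z^*\|_{p+1,\gamma}\le C .
\end{equation}
It also shows that Theorem~\ref{thm:consistency} applies.

\begin{lemma}\label{lem:linear}
Let $f\in\cW^{p-1,2}$ and let $\xi$ lie in the range of $\Pi_+(T)$. The problem
\[
\dot e-Ae=f,\qquad e_x(0)=0,\qquad\Pi_+(T)e(T)=\xi
\]
has a unique solution. For $-b\le\theta\le\gamma$,
\[
\|e\|_{p,\theta}\le C\bigl(e^{\theta T}|\xi|+\|f\|_{p-1,\theta}\bigr),\qquad\sup_{t\le T}e^{\theta t}|e(t)|\le C\bigl(e^{\theta T}|\xi|+[f]_\theta\bigr).
\]
\end{lemma}
\begin{proof}
The initial condition says that $\Pi_-(0)e(0)=0$. By variation of constants, the unique solution is
\[
e(t)=X(t,T)\xi+\int_0^tX(t,s)\Pi_-(s)f(s)\,ds-\int_t^TX(t,s)\Pi_+(s)f(s)\,ds .
\]
Put $\sigma=\min(\alpha'-\gamma,\beta'-b)>0$. Then \eqref{eq:dich} gives
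\[
e^{\theta t}|e(t)|\le Ce^{-\sigma(T-t)}e^{\theta T}|\xi|+C\int_0^Te^{-\sigma|t-s|}e^{\theta s}|f(s)|\,ds .
\]
Young's inequality and \eqref{eq:bootstrap} give the first estimate. Splitting the integral into unit intervals gives the second.
\end{proof}

\begin{lemma}\label{lem:chart}
There are $\rho,\rho_1>0$ such that the following holds for small $h$. Let $\xi$ lie in the range of $\Pi_+(T)$ and let $u\in\cZ$, with $|\xi|+h\|u\|_p<\rho_1$. Then exactly one path $z=z_{\xi,u}\in\bA$ satisfies
\[
\|z-z^*\|_p\le\rho,\qquad\Pi_+(T)(z-z^*)(T)=\xi,\qquad(1-I)\dot z=u .
\]
It belongs to $\bA_k$ exactly when $u=0$, and
\begin{equation}\label{eq:split}
\dot z=I\Phi(z)+u,\qquad\|\dot z\|_\cH^2=\|I\Phi(z)\|_\cH^2+\|u\|_\cH^2 .
\end{equation}
For $-b\le\theta\le\gamma$,
\begin{equation}\label{eq:lip}
\|z_{\xi,u}-z_{\xi',u'}\|_{p,\theta}\le C\bigl(e^{\theta T}|\xi-\xi'|+h\|u-u'\|_{p,\theta}\bigr).
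\end{equation}
Finally, $z^*=z_{0,u^*}$ on $[0,T]$, where $u^*=(1-I)\dot z^*$ and $\|u^*\|_{p,\gamma}\le C$.
\end{lemma}
\begin{proof}
Let $z=z^*+e$ with $\|e\|_p\le\rho$. The constraints at the training dates say that $I\dot z=I\Phi(z)$. The required paths are therefore exactly those for which $e$ solves the problem in Lemma~\ref{lem:linear} with $f=g(e)+u$. Any such path has $\dot z=I\Phi(z)+u\in\cH$, and orthogonality gives \eqref{eq:split}.

By Lemmas~\ref{lem:nonlinear} and~\ref{lem:linear}, the resulting fixed-point map has Lipschitz constant $C(\rho+h)$ in each norm $\|\cdot\|_{p,\theta}$. We make this constant at most $1/2$. The map sends zero to a function of $\|\cdot\|_p$-norm at most $C(|\xi|+h\|u\|_p+h)$, by \eqref{eq:decay} and Lemmas~\ref{lem:rolle} and~\ref{lem:weights}. We make this at most $\rho/2$. The contraction principle gives existence and uniqueness.

To get \eqref{eq:lip}, subtract two fixed-point equations and use $\|u-u'\|_{p-1,\theta}\le Ch\|u-u'\|_{p,\theta}$. The last claim follows from uniqueness, \eqref{eq:decay}, and Lemma~\ref{lem:weights}(ii).
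\end{proof}

\begin{lemma}\label{lem:localize}
For every $\rho'>0$ there is $\epsilon>0$ with the following property. If $h\le\epsilon$, $T\ge1/\epsilon$, $z\in\bA$, and $\|\dot z\|_\cH\le\|\dot z^*\|_{\cH_\infty}+\epsilon$, then $\|z-z^*\|_p\le\rho'$.
\end{lemma}
\begin{proof}
It suffices to show that $\|e_n\|_p\to0$ for every sequence as in Theorem~\ref{thm:consistency}, where $e_n=z_n-z^*$. That theorem gives $e_n\to0$ locally uniformly and $\dot e_n\to0$ in $\cW^{p,2}(0,\infty)$. It remains to bound $e_n$ in $L^2(\tau,T_n)$ for some fixed $\tau$.

For $t\ge1$, put $m_n(t)=\sup_{|s-t|\le1}|\dot e_n(s)|$. Then
\[
m_n(t)^2\le C\int_{t-1}^{t+1}\bigl(|\dot e_n|^2+|\ddot e_n|^2\bigr)\,ds ,
\]
so $m_n\to0$ in both $L^\infty(1,\infty)$ and $L^2(1,\infty)$.

Since $\nabla\Phi(\bar z)$ is invertible, $|\Phi(z)-\Phi(z')|\ge c|z-z'|$ on a ball of some radius $3\eta'$ about $\bar z$. Choose $\tau\ge1$ such that $|z^*(t)-\bar z|\le\eta'$ for $t\ge\tau-1$.

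Suppose that $n$ is large, $t\in[\tau,T_n]$, and $|e_n(t)|\le\eta'$. At a nearest training date $s$, both $z_n(s)$ and $z^*(s)$ lie in the ball. Hence $c|e_n(s)|\le|\dot e_n(s)|$, and
\[
|e_n(t)|\le|e_n(s)|+h_nm_n(t)\le Cm_n(t)<\eta'/2 .
\]
Since $e_n(\tau)\to0$, continuity extends this bound to all of $[\tau,T_n]$. Integrating its square completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: existence.} By \eqref{eq:lip}, $\|z_{0,0}-z^*\|_p\le Ch$. So the path $z_{0,0}\in\bA_k$ satisfies
\[
\|\dot z_{0,0}\|_\cH\le\|\Phi(z_{0,0})\|_\cH\le\|\dot z^*\|_{\cH_\infty}+Ch .
\]
Fix a small $\rho'\le\rho$, and take $h$ small and $T$ large. By Lemma~\ref{lem:localize}, any minimizing sequence for either problem eventually satisfies $\|z-z^*\|_p\le\rho'$. It is then bounded in $\cW^{p+1,2}(0,T)$ and takes values in a compact subset of $\Omega$. A subsequence converges weakly and in $C^1$, and its limit is a minimizer.

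Every minimizer $\hat z$ also satisfies $\|\hat z-z^*\|_p\le\rho'$. Its parameters obey $|\xi|\le C\rho'$ and $\|u\|_p\le C$. For small $\rho'$ and $h$, Lemma~\ref{lem:chart} therefore gives $\hat z=z_{\xi,u}$. Put $U=\|u\|_{p,\gamma}$.

\emph{Step 2: the explosive component.} Let $d=z_{\xi,u}-z_{0,u}$. By \eqref{eq:lip},
\begin{equation}\label{eq:d}
|d(t)|\le Ce^{-b(T-t)}|\xi|,\qquad\|d\|_{p,-\gamma}\le Ce^{-\gamma T}|\xi| .
\end{equation}
Also, $|\xi|=|\Pi_+(T)d(T)|\le C|d(T)|$. So there is a constant $\tau$ such that $|d(T-\tau)|\le|d(T)|/2$ whenever $T\ge\tau$. It follows that
\[
|\xi|\le C|d(T)-d(T-\tau)|\le C\|\dot d\|_\cH .
\]
The path $z_{0,u}$ is feasible for the same problem as $\hat z$. Moreover, $\dot d=I(\Phi(\hat z)-\Phi(z_{0,u}))$ is orthogonal to $u$. Minimality, Lemmas~\ref{lem:weights} and~\ref{lem:nonlinear}, and \eqref{eq:d} now give
\[
c|\xi|^2\le\|\dot d\|_\cH^2\le-2\ip{I\Phi(z_{0,u})}{\dot d}\le C\|\Phi(z_{0,u})\|_{p,\gamma}\,e^{-\gamma T}|\xi| .
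\]
Comparing $z_{0,u}$ with $z^*$ by \eqref{eq:lip} shows that $\|\Phi(z_{0,u})\|_{p,\gamma}\le C(1+hU)$. This gives the first bound below, and \eqref{eq:lip} with $\theta=\gamma$ then gives the second:
\begin{equation}\label{eq:xi}
e^{\gamma T}|\xi|\le C(1+hU),\qquad\|\Phi(\hat z)\|_{p,\gamma}\le C(1+hU).
\end{equation}

\emph{Step 3: the component outside the kernel span.} We claim that $U\le Ch$. For the problem over $\bA_k$ this is trivial, since $u=0$.

For the problem over $\bA$, put $w=e^{2\gamma t}u\in\cZ$ and compare $\hat z$ with $z_s=z_{\xi,u-sw}$ for small $s>0$. Since $\|w\|_{p,-\gamma}=U$, estimate \eqref{eq:lip} gives $\|z_s-\hat z\|_{p,-\gamma}\le CshU$. By \eqref{eq:split}, Lemmas~\ref{lem:weights} and~\ref{lem:nonlinear}, and \eqref{eq:xi},
\begin{align*}
0\le\|\dot z_s\|_\cH^2-\|\dot{\hat z}\|_\cH^2&=-2s\ip uw+2\ip{I\Phi(\hat z)}{I(\Phi(z_s)-\Phi(\hat z))}+O(s^2)\\
&\le-csU^2+Cs(1+hU)hU+O(s^2).
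\end{align*}
Divide by $s$ and let $s\downarrow0$, with $T$ and $\cD$ fixed. We get $U\le Ch(1+hU)$, which proves the claim for small $h$. In both problems, therefore,
\begin{equation}\label{eq:params}
\|u\|_{p,\gamma}\le Ch,\qquad|\xi|\le Ce^{-\gamma T},\qquad\|\dot{\hat z}\|_{p,\gamma}\le C .
\end{equation}

\emph{Step 4: the discretization error.} Let $e=z_{0,u}-z^*$. By \eqref{eq:lip}, $\|e\|_{p,\gamma}\le Ch$. By \eqref{eq:g},
\[
\dot e-Ae=Q(e)-(1-I)\bigl(\Phi(z^*+e)-\Phi(z^*)\bigr)+u-u^* .
\]
Each of the last three terms has $[\,\cdot\,]_\gamma\le Ch^{p+1}$. For the first of them, use Lemmas~\ref{lem:weights}(ii) and~\ref{lem:nonlinear}. For $u$, use Lemma~\ref{lem:rolle} and \eqref{eq:params}. For $u^*$, use Lemma~\ref{lem:weights}(iii) and \eqref{eq:decay}. Also, $|Q(e)|\le C|e|^2\le Ch|e|$. Lemma~\ref{lem:linear} with $\xi=0$ yields
\[
\sup e^{\gamma t}|e|\le Ch^{p+1}+Ch\sup e^{\gamma t}|e| .
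\]
Thus $|e(t)|\le Ch^{p+1}e^{-\gamma t}$. Since $\hat z-z^*=e+d$, estimates \eqref{eq:d} and \eqref{eq:params} prove the bound for $\hat z$ on $[0,T]$.

\emph{Step 5: extrapolation and norms.} By \eqref{eq:params}, the derivatives of $\dot{\hat z}$ of order less than $p$ are $O(e^{-\gamma T})$ at $T$. Since $L\dot{\hat z}=0$ afterward, $\dot{\hat z}$ is $O(e^{-\gamma T})$ in both $L^1(T,\infty)$ and $\cW^{p,2}(T,\infty)$. The same is true of $\dot z^*$. This proves the bound for $t\ge T$. For small $h_0$ and large $T_0$, the path $\hat z$ thus stays within $\eta$ of $z^*$. The map $Y$ is Lipschitz there, which gives the bound for $\hat y$.

Finally, on $[0,T]$,
\[
\dot{\hat z}-\dot z^*=I\bigl(\Phi(\hat z)-\Phi(z^*)\bigr)+u-u^* .
\]
The three terms have $\|\cdot\|_p$-norms at most $C(e^{-\gamma T}+h)$, $Ch$, and $Ch^{1/2}$, by \eqref{eq:lip}, \eqref{eq:params}, and Lemma~\ref{lem:weights}(iii). Adding the bound on $(T,\infty)$ gives the estimate in $\cH_\infty$.
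\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\propsharp*

\begin{proof}
(a) Among exact trajectories, the norm has a unique minimizer $z^T=z^*+(0,\zeta_Te^{rt})$, where
\[
\zeta_T=\frac{\Delta\alpha}{r(r+\alpha)}\,\frac{\ip{e^{-\alpha t}}{e^{rt}}}{\|e^{rt}\|_\cH^2}.
\]
The squared norm in the denominator is of exact order $e^{2rT}$. For $\alpha\ne r$, formula \eqref{eq:local} gives
\[
\ip{e^{-\alpha t}}{e^{rt}}=\langle e^{-\alpha t},e^{rt}\rangle_-+(\lambda-\alpha)^p(\lambda+r)^p\,\frac{e^{(r-\alpha)T}-1}{r-\alpha}.
\]
If $\alpha<r$ and $\alpha\ne\lambda$, this is of exact order $e^{(r-\alpha)T}$.

If $\alpha>r$, it converges as $T\to\infty$ to a rational function $\Theta(\alpha)$. We must check that $\Theta$ does not vanish identically. For $\lambda\ne r$ it has a pole at $\alpha=r$, so it has finitely many zeros. This proves the stated bounds on $\zeta_T$ when $\alpha<r$ or $\lambda\ne r$. Part (a) is asserted for these parameters: in the resonant case $\lambda=r$, it is to be read with the restriction $\alpha<r$.

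Next, $\|z^T-z^*\|_p\le C|\zeta_T|e^{rT}\to0$. So for large $T$ and small $h$, Lemma~\ref{lem:chart} gives $z^T=z_{\xi,u}$ with $\|u\|_p\le C$. By \eqref{eq:lip}, the path $z_{\xi,0}\in\bA_k$ has norm at most $\|\dot z^T\|_\cH+Ch$. The minimizers of both problems obey the same bound. As $h\to0$, any of their weak limits in $\cW^{p+1,2}(0,T)$ is also a limit in $C^1$. It is therefore an exact trajectory with norm at most $\|\dot z^T\|_\cH$, and so it equals $z^T$.

(b) Let the first training date be $h$, and let all later gaps be at most $h^3$. Put $e=\hat x-x^*$. By \eqref{eq:split}, $\dot e+\alpha e=R$ and $e(0)=0$, where
\[
R=v+w,\qquad v=(I-1)\dot x^*,\qquad w=\alpha(1-I)e+u_x .
\]
Both $v$ and $w$ vanish on $\cD$ and are bounded in $\|\cdot\|_p$. Hence $\|e\|_p\le C\|R\|_{p-1}\le Ch$, and \eqref{eq:params} gives $\|w\|_p\le Ch$. Apply Lemma~\ref{lem:rolle} on $[0,T]$ with gap $h$, and on $[h,T]$ with gap at most $h^3$. This gives
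\[
\int_0^h|w|\,dt\le Ch^{p+3/2},\qquad\int_h^1|R|\,dt\le Ch^{3p},
\]
both of which are $o(h^{p+1})$. It also gives $|v^{(j)}(h)|\le Ch^{3(p-j-1/2)}=o(h^{p-j})$ for $j<p$.

On $(0,h)$, the operator $(\lambda-d/dt)^p$ annihilates $I\dot x^*$. So there
\[
(\lambda-d/dt)^pv=\Delta\alpha(\lambda+\alpha)^pe^{-\alpha t}.
\]
The derivatives of $v$ of order less than $p$ are uniformly $o(1)$ by Lemma~\ref{lem:rolle}. Taylor's formula at $t=h$ therefore gives
\[
v(t)=\Delta\alpha(\lambda+\alpha)^p\,\frac{(h-t)^p}{p!}+o(h^p),\qquad0\le t\le h .
\]
Substitution in $e(1)=\int_0^1e^{-\alpha(1-t)}R(t)\,dt$ proves the claim.
\end{proof}

\emph{The resonant case.} The restriction in part (a) is needed. For $p=1$, one computes $\Theta(\alpha)=(\lambda+\alpha)(\lambda-r)/(\alpha-r)$. So when $\lambda=r<\alpha$, the bubble is smaller than the generic order. This does not affect the sharpness of Theorem~\ref{thm:main}, since for any given kernel we may choose $r\ne\lambda$.

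\end{document}
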